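# SHARP CONVERSE INEQUALITIES FOR ITERATED MULTIVARIATE NEURAL NETWORK OPERATORS WITH GENERAL MULTIPLE SIGMOIDS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Let $A_n$ be the normalized neural network operator on a box of $\mathbb R^N$ induced by $N$ general sigmoid functions, one for each coordinate. We ask how much the uniform error for a complex valued continuous function can drop when $s$ layers $A_n^s$ are replaced by $r>s$ layers $A_n^r$. We prove that it drops at most by the factor $2+C\sqrt N\,H(s/r)$, where $H$ is the binary entropy and $C$ is an absolute constant. For every choice of the sigmoids and all sufficiently large $n$, this is best possible up to an absolute constant. For sigmoids from a finite family whose densities have finite variance, we find the exact asymptotics of the best factor as first $n\to\infty$ and then $N\to\infty$. For two layers against one it is $2\mathbf G\pi^{-3/2}\sqrt N$, where $\mathbf G$ is Catalan's constant.

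## 1. INTRODUCTION

G. A. Anastassiou [2], in the line of work of Z. Chen and F. Cao [4], proved Jackson type inequalities for the normalized operators $A_n$ induced by general multiple sigmoids. For the multilayer operators $A_n^r$, see also [1], he uses
$$\|A_n^rf-f\|_\infty\le r\,\|A_nf-f\|_\infty ,\tag{1}$$
so a fixed number of layers does not spoil the rate of convergence. We ask whether further layers can improve the approximation, and by how much. Our answer is
$$\|A_n^sf-f\|_\infty\le\big(2+C\sqrt N\,H(s/r)\big)\,\|A_n^rf-f\|_\infty,\qquad 1\le s<r,\tag{2}$$
together with its sharpness for large $n$. Thus in a fixed dimension no depth, even one growing with $n$, improves the order of approximation of any function. In high dimension, however, a second layer can divide the error by a factor of order $\sqrt N$. Up to absolute constants the sigmoids play no role, and no rate of decay is required of them.

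Inverse and saturation theorems for one-layer operators are found in [5], [6]. We know of no earlier reverse form of (1) for these operators. Deriving converse inequalities from analyticity is an idea found in Ditzian and Ivanov [8]. Its discrete form is the Ritt condition [9], [13], [14]. For a single Ritt operator, the uniform resolvent bounds for its powers in [3] correspond to our case $r=2s$. Cuny [7] proved the Ritt condition for convolutions on $\mathbb Z$ under moment or regularity hypotheses. Our operators are not convolutions, we have no such hypotheses, and we need the right dependence on $N$.

Our resolvent estimate follows the localization idea of Stewart [15]. We pass to $N$ variables by a discrete version of Glaeser's inequality [10]. The exact constant uses Le Cam's theory of experiments [12].

## 2. BASICS

### 2.1. Neural network background

As in [2], a *general sigmoid* is an odd, strictly increasing $h\in C^2(\mathbb R)$ that is strictly concave on $[0,\infty)$ and has $h(+\infty)=1$. Its density
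$$\psi(x):=\tfrac14\big(h(x+1)-h(x-1)\big)\tag{3}$$
is positive, even and decreasing on $[0,\infty)$. By telescoping, and since $h(2)\ge h(1)$,
$$\sum_{k\text{ even}}\psi(k)=\sum_{k\text{ odd}}\psi(k)=\tfrac12,\qquad \psi(1)\ge\tfrac12\psi(0).\tag{4}$$
We regard $\psi$ also as a probability on $\mathbb Z$, with convolution powers $\psi^{*k}$.

Let $h_1,\dots,h_N$ be general sigmoids, $Z(x):=\prod_i\psi_i(x_i)$, and $\Omega:=\prod_i[a_i,b_i]$ with $a_i<b_i$. We always take $n$ such that the set of nodes $X_n:=\mathbb Z^N\cap n\Omega$ is nonempty. For $f\in C(\Omega,\mathbb C)$,
$$A_n(f,x):=\frac{\sum_{k\in X_n}f(k/n)Z(nx-k)}{\sum_{k\in X_n}Z(nx-k)}.\tag{5}$$
Operator norms $\|\cdot\|$ refer to the supremum norm. We have $\|A_n\|=1$. By [2, Theorem 3.1] and density, $A_nf\to f$ uniformly for each continuous $f$. Unless stated otherwise, $c$ and $C$ denote positive absolute constants.

On $X:=\{0,\dots,M\}$ consider the stochastic matrix
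$$P(x,y)=P_{\psi,M}(x,y):=\psi(x-y)\Big/\sum_{y'\in X}\psi(x-y').\tag{6}$$
Up to a translation, $A_n$ acts on the values at the nodes by $\mathbf P_n=\bigotimes_iP_{\psi_i,M_i}$, where $M_i=\lfloor nb_i\rfloor-\lceil na_i\rceil$. Every value of $A_ng$ is an average of the values of $g$ at the nodes. Hence, for each polynomial $\Pi$,
$$\|A_n\Pi(A_n)\|\le\|\Pi(\mathbf P_n)\|.\tag{7}$$
Since $\mathbf P_n$ has positive entries, $A_n^rf=f$ holds only for constant $f$.

Put $\mu_k:=\bigotimes_i\psi_i^{*k}$, with $\mu_0$ the unit mass at $0$. If $x_n\in X_n$ and $x_n/n$ tends to the centre of $\Omega$, then for each $k$
$$\mathbf P_n^k(x_n,x_n+\cdot)\to\mu_k\quad\text{in }\ell^1(\mathbb Z^N).\tag{8}$$
Indeed, $\mathbf P_n(x,y)\ge Z(x-y)$ on $X_n$. So the pointwise lower limit is at least $\mu_k$, and all these vectors are probabilities.

We use the following two known results.

**Theorem 2.1.** ([13], [14]; see [9, Theorem 1.5]) *Let $T$ be a bounded operator on a complex Banach space, with spectrum in the closed unit disc and $\sup_{|z|>1}|z-1|\,\|(z-T)^{-1}\|<\infty$. Then $\sup_k k\|T^k(I-T)\|<\infty$.*

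The *Hellinger transform* of probabilities $(\nu_0,\dots,\nu_L)$ is the function $\beta\mapsto\int\prod_m(d\nu_m)^{\beta_m}$ on probability vectors $\beta=(\beta_0,\dots,\beta_L)$, factors with $\beta_m=0$ being omitted. It is multiplicative for product measures.

**Theorem 2.2.** ([12]) *Fix $L$. If the Hellinger transforms of $(\nu_m^{(j)})_{m\le L}$ converge pointwise, as $j\to\infty$, to that of $(\nu_m)_{m\le L}$, then the canonical measures of these families on the simplex converge weakly. In particular, $\|\sum_m\pi_m\nu_m^{(j)}\|_1\to\|\sum_m\pi_m\nu_m\|_1$ for all real $\pi_0,\dots,\pi_L$.*

### 2.2. A resolvent estimate valid for all sigmoids

Let $M\ge1$. Put $q(d):=\psi(d)/\sum_{j=0}^M\psi(j)$ for $|d|\le M$, and $q(d):=0$ otherwise. Put $m(x):=\sum_{y\in X}q(x-y)$, so that $P(x,y)=q(x-y)/m(x)$. For nonincreasing $w$,
$$\sum_{y\in X}w(|x-y|)\ge\sum_{d=0}^Mw(d),\qquad x\in X.\tag{9}$$
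Hence $1\le m\le2$. The numbers $\alpha_l:=q(l)-q(l+1)\ge0$, $0\le l\le M$, satisfy $q(d)=\sum_{l\ge|d|}\alpha_l$ and $\sum_l(l+1)\alpha_l=1$.

The matrix $P$ is self-adjoint for $\langle u,v\rangle:=\sum_x m(x)u(x)\overline{v(x)}$, whose norm we write as $\|\cdot\|_2$. Set
$$D_u(d):=\sum_{x=0}^{M-d}|u(x+d)-u(x)|^2,\qquad \mathcal E(u):=\langle(I-P)u,u\rangle=\sum_{d=1}^Mq(d)D_u(d),$$
$$V(l):=\sum_{d=1}^ld^2q(d),\qquad T(l):=\sum_{d>l}q(d).$$
By Minkowski's inequality, $\sqrt{D_u}$ is subadditive. Also, comparing each term of a finite sequence with the one of least modulus gives
$$\max_{1\le j\le J}|v_j|^2\le\frac2J\sum_{j=1}^J|v_j|^2+2(J-1)\sum_{j=1}^{J-1}|v_{j+1}-v_j|^2.\tag{10}$$

**Lemma 2.3.** *For every $u:X\to\mathbb C$:*

*(i) $\langle Pu,u\rangle\ge-\frac34\|u\|_2^2$;*

*(ii) $V(l)D_u(l)\le32\,l^2\,\mathcal E(u)$ for $1\le l\le M$.*

*Proof.* (i) For $U\subset X$ we have $\sum_{x,y\in U}|u(x)+u(y)|^2\ge2|U|\sum_U|u|^2$. Sum this over the traces on $X$ of all intervals of $l+1$ integers, where $l\le M$. A pair $x,y$ lies in $(l+1-|x-y|)_+$ such intervals. By (9),
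$$\sum_{|x-y|\le l}|u(x)+u(y)|^2\ge\frac2{l+1}\sum_x|u(x)|^2\sum_{y\in X}(l+1-|x-y|)_+\ge(l+2)\sum_x|u(x)|^2 .$$
Multiplying by $\alpha_l/2$ and summing, we get $\langle(I+P)u,u\rangle\ge\frac12\sum|u|^2\ge\frac14\|u\|_2^2$.

(ii) Let $S_j:=\sum_{d\le j}D_u(d)$. Summing $D_u(d)\le2D_u(i)+2D_u(d-i)$ over $0\le i\le d$ gives $(d+1)D_u(d)\le4S_d$.

For $1\le j\le l$, split $l$ into $J=\lceil l/j\rceil\le2l/j$ parts, each equal to $\lfloor l/J\rfloor$ or $\lceil l/J\rceil$. Each part $d$ has $d\le j\le 2(d+1)$, so $D_u(d)\le8S_j/j$. Subadditivity yields $j^3D_u(l)\le32l^2S_j$.

Write $q(d)=\sum_{j=d}^l\alpha_j'$ for $1\le d\le l$, with $\alpha'_j\ge0$. Then $V(l)\le\sum_j\alpha_j'j^3$ and $\sum_j\alpha'_jS_j\le\mathcal E(u)$, which proves (ii). $\square$

**Theorem 2.4.** *For every general sigmoid and every $M\ge0$,*
$$\|(z-P)^{-1}\|\le10^{15}\,|z-1|^{-1},\qquad|z|>1.\tag{11}$$

*Proof.* The case $M=0$ is trivial. Let $M\ge1$, $\lambda:=|z-1|$ and $\|f\|_\infty=|f(x_0)|=1$. If $\lambda>3$, then $\|(z-P)f\|_\infty\ge|z|-1\ge\lambda/3$. So let $\lambda\le3$, $\Gamma:=10^7$ and $\eta:=\Gamma^{-2}$. We assume that $\|(z-P)f\|_\infty\le\eta\lambda/8$ and derive a contradiction.

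*Step 1: $|f|$ is large on an interval.* By (4), $T(0)\ge\frac13>\eta\lambda$. Let $L\in[1,M]$ be the least integer with $T(L)\le\eta\lambda$. Then $\sum_{l\ge L}l\alpha_l\ge T(L-1)>\eta\lambda$.

Our assumption at $x_0$ gives $P|f|(x_0)\ge1-\eta\lambda/8$. With $U_l:=\{y\in X:|y-x_0|\le l\}$ it follows that
$$\sum_l\alpha_l\sum_{U_l}(1-|f|^2)=\sum_yq(x_0-y)(1-|f(y)|^2)\le\eta\lambda/2 .$$
So $\sum_{U_l}(1-|f|^2)\le l/2$ for some $l\in[L,M]$. Since $|U_l|\ge l+1$, this $l$ satisfies
$$T(l)\le\eta\lambda,\qquad\sum_{U_l}|f|^2\ge l/2.\tag{12}$$

*Step 2: a local energy bound.* Put
$$R:=\min\Big\{M,\max\big\{l,\sqrt{V(l)/\lambda}\big\}\Big\},\qquad\phi(x):=\min\Big\{1,\Big(2-\frac{|x-x_0|}{\Gamma R}\Big)_+\Big\}.$$
The support of $\phi$ has at most $5\Gamma R$ points, and $D_\phi(1)\le2/(\Gamma R)$. Hence $\|\phi\|_2^2\le10\Gamma R$ and $D_\phi(d)\le\min\{2d^2/(\Gamma R),10\Gamma R\}$. If $R<M$, then $V(l)\le\lambda R^2$, so
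$$\mathcal E(\phi)\le\frac{2V(l)}{\Gamma R}+10\Gamma R\,T(l)\le\frac{12\lambda R}\Gamma .$$
If $R=M$, then $\phi\equiv1$ and $\mathcal E(\phi)=0$.

Let $u:=\phi f$ and $Y:=\lambda\|u\|_2^2+\mathcal E(u)$. By Lemma 2.3(i), $w:=\langle Pu,u\rangle/\|u\|_2^2$ lies in $[-\frac34,1]$. Thus $1-w\le7(1-|w|)\le7|z-w|$ and $\lambda\le8|z-w|$. This gives $Y\le15|\langle(z-P)u,u\rangle|$.

Next,
$$\langle(z-P)u,u\rangle-\langle(z-P)f,\phi^2f\rangle=\sum_{x,y}q(x-y)\phi(x)(\phi(x)-\phi(y))f(y)\overline{f(x)}.$$
After symmetrization in $x,y$, the right side equals
$$\frac12\sum_{x,y}q(x-y)(\phi(x)-\phi(y))\Big[(\phi(x)-\phi(y))f(y)\overline{f(x)}+2i\operatorname{Im}\big((u(y)-u(x))\overline{f(x)}\big)\Big].$$
Its modulus is at most $\mathcal E(\phi)+2\sqrt{\mathcal E(\phi)\mathcal E(u)}$. Therefore
$$Y\le15\Big(\frac{10\lambda R}{8\Gamma}+\mathcal E(\phi)+2\sqrt{\mathcal E(\phi)Y}\Big).$$
Using $30\sqrt{\mathcal E(\phi)Y}\le Y/2+450\,\mathcal E(\phi)$, we obtain
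$$Y\le12000\,\lambda R/\Gamma.\tag{13}$$

*Step 3: comparison.* Let $J:=\lfloor R/l\rfloor\ge R/(2l)$. As $Jl\le M$, each point of $U_l$ lies in a progression of $J$ points of $X$ with step $l$. The set $U_l$ meets each residue class modulo $l$ at most three times, and $u=f$ on $U_l$. By (12), (10) and Lemma 2.3(ii),
$$\frac12\le\frac1l\sum_{U_l}|u|^2\le\frac{12}R\|u\|_2^2+192\,\frac{(J-1)l}{V(l)}\,\mathcal E(u).$$
The last term vanishes if $J=1$. If $J\ge2$, then $R>l$, so $V(l)\ge\lambda R^2$. In both cases (13) gives $\frac12\le192\,Y/(\lambda R)<\frac14$, a contradiction. $\square$

**Remark.** Apply Theorem 2.1 to the $\ell^\infty$-direct sum of all the matrices $P_{\psi,M}$. This gives $\|P^k(I-P)\|\le C/(k+1)$ with one absolute constant.

From now on $p_k$ denotes either $P^k(x,\cdot)$ or $\psi^{*k}$, and $\Delta p_k:=p_{k+1}-p_k$. Splitting $P^k$ into $d$ nearly equal powers, and using (8) for $\psi^{*k}$, we get
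$$\|\Delta^dp_k\|_1\le C_d\,(k+1)^{-d},\tag{14}$$
where $C_d$ depends only on $d$.

### 2.3. Passage to $N$ variables

For discrete probabilities let $\rho(\mu,\nu):=\sum\sqrt{\mu\nu}$ and $\operatorname{Hel}(\mu,\nu)^2:=\sum(\sqrt\mu-\sqrt\nu)^2=2-2\rho(\mu,\nu)$. For product measures, $\rho$ is multiplicative and $\operatorname{Hel}^2$ is subadditive. Moreover,
$$\operatorname{Hel}(\mu,\nu)^2\le\|\mu-\nu\|_1\le2\operatorname{Hel}(\mu,\nu),\qquad\|\min(\mu,\nu)\|_1\le\rho(\mu,\nu).\tag{15}$$

**Lemma 2.5.** *Let $k\ge2$ and $G_k:=\sum_{j\ge k/2}|\Delta^3p_j|$. Then, pointwise,*
$$(\sqrt{p_{k+1}}-\sqrt{p_k})^2\le18G_k+32p_k/k^2.\tag{16}$$
*Consequently $\operatorname{Hel}(p_k,p_{k+1})\le C/(k+1)$ for all $k\ge0$.*

*Proof.* Since $\Delta^2p_j\to0$, we have $|\Delta^2p_j|\le G_k$ for $j\ge k/2$. So for integers $1\le j\le k/2$,
$$0\le p_{k\pm j}\le p_k\pm j\Delta p_k+j^2G_k,\qquad\text{whence}\qquad|\Delta p_k|\le p_k/j+jG_k .$$
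If $p_k\le G_k$, take $j=1$. The left side of (16) is then at most $|\Delta p_k|\le2G_k$.

Otherwise take $j=\lfloor\min\{\sqrt{p_k/G_k},k/2\}\rfloor$. Then $|\Delta p_k|\le3\sqrt{p_kG_k}+4p_k/k$, and the left side of (16) is at most $|\Delta p_k|^2/p_k$. This proves (16).

The last assertion follows because $\|G_k\|_1\le C/k^2$ by (14). $\square$

**Theorem 2.6.** *For all general sigmoids, $d=1,2$ and integers $0\le k<l$,*
$$\|A_n^k(I-A_n)^d\|+\|\Delta^d\mu_k\|_1\le CN^{d/2}(k+1)^{-d},\tag{17}$$
$$\operatorname{Hel}(\mu_k,\mu_l)\le C\sqrt N\,\frac{l-k}{k+1},\tag{18}$$
$$\rho(\mu_k,\mu_l)\le\exp\Big(-\frac{N(l-k)^2}{60\,l^2}\Big).\tag{19}$$

*Proof.* By Lemma 2.5 and subadditivity, $\operatorname{Hel}(\mu_k,\mu_{k+1})\le C\sqrt N/(k+1)$. The same bound holds for corresponding rows of $\mathbf P_n^k$ and $\mathbf P_n^{k+1}$. This gives (18). With (15) and (7) it also gives (17) for $d=1$. The case $d=2$ follows by splitting the power in two.

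By (4), the real continuous Fourier transform of $\psi_i$ on $\mathbb Z$ equals $1$ at $0$ and $0$ at $\pi$. So it takes the value $e^{-1/l}$, and
$$\|\psi_i^{*k}-\psi_i^{*l}\|_1\ge e^{-k/l}-e^{-1}\ge\frac{l-k}{el}.$$
By (15), $\rho(\psi_i^{*k},\psi_i^{*l})\le1-(l-k)^2/(8e^2l^2)$. Since $8e^2<60$, multiplying over $i$ gives (19). $\square$

### 2.4. Sigmoids of finite variance

This subsection is needed only for Theorem 3.3, and its constants may depend on $h$. We assume
$$\int_0^\infty x\,(1-h(x))\,dx<\infty.\tag{20}$$
Since $\sum_{d>l}\psi(d)=\frac14(2-h(l)-h(l+1))$, this means that $\sigma^2:=\sum_dd^2\psi(d)<\infty$. Examples are $\tanh$ and $\operatorname{erf}$. We write $\gamma_v$ for the centred normal density with standard deviation $v$.

Extend each function on $X$ to $\mathbb Z$ so that it is even about $-\frac12$ and about $M+\frac12$, and put $Qu:=\psi*u$. Then $Q^k(x,\cdot)$ is the probability $\psi^{*k}(\cdot-x)$ folded onto $X$ by these reflections.

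**Lemma 2.7.** *Under (20), $\sup_{M\ge k}\|P^k-Q^k\|\to0$ as $k\to\infty$.*

*Proof.* We have the standard bound $\|\psi^{*j}-\psi^{*j}(\cdot+1)\|_1\le C(j+1)^{-1/2}$. To see it, write $\psi$ as a mixture having the uniform law on $\{0,1\}$ as a component, and condition on the number of steps drawn from that component.

Let $\|f\|_\infty\le1$ and $u=Q^jf$. The first differences of $u$ are then $O((j+1)^{-1/2})$, and the second differences are $O((j+1)^{-1})$. Also $u(-1)=u(0)$ and $u(M)=u(M+1)$. With $\delta(x):=1+\min\{x,M-x\}$ we get
$$|u(x+d)-u(x)|\le\frac{C|d|}{\sqrt{j+1}}\min\Big\{1,\frac{\delta(x)+|d|}{\sqrt{j+1}}\Big\}.$$
Put $\Psi(\delta):=\sum_{|d|\ge\delta}\psi(d)$. The denominator in (6) lies between $\max\{\psi(0),1-\Psi(\delta(x))\}$ and $1$. Hence
$$|(P-Q)u(x)|\le C\sum_d\psi(d)\big(\Psi(\delta(x))+1_{\{|d|\ge\delta(x)\}}\big)\,|u(x+d)-u(x)|.$$
Each value of $\delta(x)$ is taken at most twice, and
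$$\sum_{\delta\ge1}\sum_d|d|\psi(d)\big(\Psi(\delta)+1_{\{|d|\ge\delta\}}\big)\le2\sigma^2 .$$
By dominated convergence, $\|(P-Q)Q^jf\|_1\le\varepsilon_j(j+1)^{-1/2}$, where $\varepsilon_j\to0$ does not depend on $M$ or $f$.

Lemma 2.3(i) and the spectral theorem give $\psi(1)D_{P^iv}(1)\le\mathcal E(P^iv)\le C\|v\|_2^2/(i+1)$. For $i\le M$, inequality (10) with $J=\lfloor\sqrt{i+1}\rfloor$ then gives $\|P^iv\|_\infty\le C(i+1)^{-1/4}\|v\|_2$. By duality and splitting the power, $\|P^iv\|_\infty\le C(i+1)^{-1/2}\|v\|_1$.

Since $P^k-Q^k=\sum_{j<k}P^{k-1-j}(P-Q)Q^j$, we conclude that
$$\|P^k-Q^k\|\le C\sum_{j<k}\frac{\varepsilon_j}{\sqrt{(j+1)(k-j)}}\to0.\qquad\square$$

**Lemma 2.8.** *Assume (20). Fix a probability $\beta$ on $\{0,\dots,L\}$, with variance $\operatorname{Var}\beta$, and put $\iota_k:=4k^2\operatorname{Hel}(p_k,p_{k+1})^2$. As $k\to\infty$,*
$$\sum_y\prod_mp_{k+m}(y)^{\beta_m}=1-\frac{\iota_k\operatorname{Var}\beta+o(1)}{2k^2},\qquad\iota_k\le\frac12+o(1),\tag{21}$$
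*uniformly for $p_j=P^j(x,\cdot)$ with $M\ge k^2$ and $x\in X$. For $p_j=\psi^{*j}$ the same holds, and $\iota_k\to\frac12$.*

*Proof.* By symmetry and compactness, it suffices to argue along sequences with $x\le M/2$ and $x/(\sigma\sqrt k)\to\xi\in[0,\infty]$. We may also pass to further subsequences. For $\psi^{*j}$ read $x=0$ and $\xi=\infty$ below.

Rescale a sequence $v$ on $\mathbb Z$ by $\tilde v(w):=\sigma\sqrt k\,v(x+\lfloor\sigma\sqrt k\,w\rfloor)$. This is an isometry of $\ell^1$ into $L^1(\mathbb R)$. The local limit theorem [11] states that $\sigma\sqrt j\,\psi^{*j}(y)-\gamma_1(y/(\sigma\sqrt j))\to0$ uniformly in $y$. Together with Scheffé's lemma and Lemma 2.7, it shows that $\tilde p_j\to g_t$ in $L^1$ whenever $j/k\to t\in(0,\infty)$. Here
$$g_t(w):=\big(\gamma_{\sqrt t}(w)+\gamma_{\sqrt t}(w+2\xi)\big)1_{\{w>-\xi\}},$$
and $g_t=\gamma_{\sqrt t}$ if $\xi=\infty$.

We claim that also $k^d\Delta^d\tilde p_j\to\partial_t^dg_t$ in $L^1$ for each $d$. With $i=\lfloor\varepsilon k\rfloor$, (14) gives
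$$\Big\|k^{d+1}\Delta^{d+1}\tilde p_j-\frac ki\big(k^d\Delta^d\tilde p_{j+i}-k^d\Delta^d\tilde p_j\big)\Big\|_1\le C_{d,t}\,\varepsilon .$$
The claim follows by induction on $d$, letting $k\to\infty$ and then $\varepsilon\to0$. By (14) and dominated convergence, $k^2\tilde G_k$ therefore converges in $L^1$, to $\int_{1/2}^\infty|\partial_t^3g_t|\,dt$.

Let $W_k:=k^2\big(\sum_m\beta_m\tilde p_{k+m}-\prod_m\tilde p_{k+m}^{\beta_m}\big)$. The sum in (21) equals $1-k^{-2}\int W_k$. For $y_m\ge0$,
$$0\le\sum_m\beta_my_m^2-\prod_my_m^{2\beta_m}\le C_\beta\big(\max_m y_m-\min_m y_m\big)^2 .$$
Indeed, normalize $\max y_m=1$. The bound is trivial if $\min y_m\le\frac12$, and otherwise it is Taylor's formula at $(1,\dots,1)$. So by (16), $W_k$ is dominated by a constant times $k^2\tilde G_k+\sum_m\tilde p_{k+m}$, which converges in $L^1$.

Write $\dot g:=\partial_tg_t|_{t=1}$. Along a subsequence, $\tilde p_k\to g_1$ and $k(\tilde p_{k+m}-\tilde p_k)\to m\dot g$ almost everywhere. Taylor's formula gives $W_k\to\frac12(\operatorname{Var}\beta)\,\dot g^2/g_1$ almost everywhere on $w>-\xi$. For $w<-\xi$ we eventually have $W_k(w)=0$. Hence
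$$\int W_k\to\tfrac12\,\iota\operatorname{Var}\beta,\qquad\iota:=\int_{-\xi}^\infty\dot g^2/g_1 .$$
The choice $\beta=(\frac12,\frac12)$ shows that $\iota_k\to\iota$. Finally, the inequality $\frac{(a+b)^2}{a'+b'}\le\frac{a^2}{a'}+\frac{b^2}{b'}$ gives
$$\iota\le\int_{\mathbb R}\tfrac14(w^2-1)^2\gamma_1(w)\,dw=\tfrac12,$$
with equality if $\xi=\infty$. $\square$

## 3. MAIN RESULTS

For integers $1\le s<r$ put
$$E_{n,r}(f):=\|A_n^rf-f\|_\infty,\qquad K_{n,N}(s,r):=\sup_{f\text{ nonconstant}}\frac{E_{n,s}(f)}{E_{n,r}(f)}.$$
Let $\theta:=s/r$, $t:=\min\{s,r-s\}$ and $\tau:=t/r\le\frac12$. The entropy $H(\theta):=-\theta\log\theta-(1-\theta)\log(1-\theta)$ satisfies
$$\tau\log(1/\tau)\le H(\theta)\le\tau\big(1+\log(1/\tau)\big).\tag{22}$$
We shall twice use that finitely many $\nu_j\in\ell^1$ satisfy
$$\Big\|\sum_j\nu_j\Big\|_1\ge\sum_j\|\nu_j\|_1-2\sum_{i<j}\big\|\min(|\nu_i|,|\nu_j|)\big\|_1.\tag{23}$$
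This follows by singling out the largest term at each point.

Our first result holds for all general sigmoids.

**Theorem 3.1.** *There are absolute constants $c,C>0$ such that the following hold for all $N\in\mathbb N$, all general sigmoids $h_1,\dots,h_N$, all boxes $\Omega$ and all $1\le s<r$.*

*(i) For every $n$ with $X_n\neq\emptyset$ and every $f\in C(\Omega,\mathbb C)$,*
$$E_{n,s}(f)\le\big(2+C\sqrt N\,H(s/r)\big)\,E_{n,r}(f).\tag{24}$$

*(ii) Conversely,*
$$\liminf_{n\to\infty}K_{n,N}(s,r)\ge c\big(1+\sqrt N\,H(s/r)\big).\tag{25}$$

*(iii) For all $f$ in a residual subset of $C(\Omega,\mathbb C)$,*
$$\limsup_{n\to\infty}\frac{E_{n,s}(f)}{E_{n,r}(f)}\ge c\big(1+\sqrt N\,H(s/r)\big).\tag{26}$$

*Proof.* *Step 1: proof of (i).* Let
$$B(z):=1-\theta+\theta z^r-z^s=(1-z)B_1(z).$$
The coefficients of $B_1$ are $1-\theta$, repeated $s$ times, followed by $-\theta$, repeated $r-s$ times. They sum to zero, and their moduli sum to at most $2\tau r$. So $B_1=(1-z)B_2$, where the coefficients of $B_2$ are nonnegative with sum at most $\tau r^2$. By (17), for $j\ge1$,
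$$\|A_n^{jr}B(A_n)\|\le C\min\Big\{1,\frac{\tau\sqrt N}j,\frac{\tau N}{j^2}\Big\}.\tag{27}$$
The integral of this minimum over $j\in(0,\infty)$ is $\tau\sqrt N(2+\log(1/\tau))$. By (22), the sum of (27) over $j\ge1$ is at most $C\sqrt NH(\theta)$. Thus the following series converges, and by telescoping
$$S_n:=\theta I+\sum_{j\ge0}A_n^{jr}B(A_n)\qquad\text{satisfies}\qquad S_n(I-A_n^r)=I-A_n^s.\tag{28}$$

It remains to bound $\theta I+B(A_n)=I-A_n^s+\theta A_n^r$. If $\theta\le\frac12$, its norm is at most $2+\tau$. If $\theta>\frac12$, it equals $I-(A_n^s-A_n^r)-\tau A_n^r$, whose norm is at most $1+C\sqrt N\tau$ by (17). So $K_{n,N}(s,r)\le\|S_n\|\le2+C\sqrt NH(\theta)$.

*Step 2: reduction of (ii) and (iii) to the lattice.* Put
$$\omega_j:=(1-\theta)\mu_{jr}+\theta\mu_{jr+r}-\mu_{jr+s},\qquad\Phi:=\theta\mu_0+\sum_{j\ge0}\omega_j .$$
By (17), the norms $\|\omega_j\|_1$ also obey the bound (27). So $\Phi\in\ell^1(\mathbb Z^N)$ and $\Phi*(\mu_0-\mu_r)=\mu_0-\mu_s$. Therefore
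$$\Phi_J:=\sum_{j=0}^J(\mu_{jr}-\mu_{jr+s})=\Phi-\Phi*\mu_{(J+1)r}.\tag{29}$$
By Fourier inversion, $\max\mu_k\to0$. Hence $\Phi_J\to\Phi$ pointwise.

Let $0<\lambda<\|\Phi\|_1$. Choose a finitely supported $u:\mathbb Z^N\to[-1,1]$ with $\sum u\Phi>\lambda$. Take $x_n$ as in (8), and continuous $u_n$ with $\|u_n\|_\infty\le1$ and $u_n(y/n)=u(y-x_n)$ for $y\in X_n$. Put $f_n:=\sum_{j=0}^JA_n^{jr}u_n$. By (8),
$$(f_n-A_n^sf_n)(x_n/n)\to\sum u\Phi_J .$$
On the other hand, $E_{n,r}(f_n)\le1+\|A_n^{k+1}u_n\|_\infty$, where $k=(J+1)r-1$. Self-adjointness and $1\le m\le2$ give $\mathbf P_n^k(x,y)\le2^N\mathbf P_n^k(y,x)$. So by (8),
$$\limsup_n\|A_n^{k+1}u_n\|_\infty\le2^N|\operatorname{supp}u|\,\max\mu_k .$$
For a large fixed $J$ we thus have
$$\|f_n\|_\infty\le J+1,\qquad\liminf_n\big(E_{n,s}(f_n)-\lambda E_{n,r}(f_n)\big)>0.\tag{30}$$
In particular,
$$\liminf_nK_{n,N}(s,r)\ge\|\Phi\|_1.\tag{31}$$

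For each $n_0$, the set of $f$ with $E_{n,s}(f)>\lambda E_{n,r}(f)$ for some $n\ge n_0$ is open. It is also dense. Indeed, for continuous $g$ we have $E_{n,s}(g),E_{n,r}(g)\to0$, so by (30) the set contains $g+\varepsilon f_n$ for each $\varepsilon>0$ and all large $n$. Intersect these sets over all $n_0$ and over a sequence $\lambda\uparrow\|\Phi\|_1$. We find that the left side of (26) is at least $\|\Phi\|_1$ on a residual set.

It remains to prove that $\|\Phi\|_1\ge c(1+\sqrt NH(\theta))$.

*Step 3: the size of $\Phi$.* By (4), the Fourier transform of $\mu_1$ vanishes at $(\pi,\dots,\pi)$. That of $\Phi$ therefore equals $1$ there, so $\|\Phi\|_1\ge1$.

Let $J:=\lfloor\delta\sqrt N\rfloor$, where $\delta\in(0,1)$ is an absolute constant chosen below. For $1\le j\le J$ put
$$\nu_j:=\mu_{jr}-\mu_{jr\pm t},\qquad w_j:=\min\{1,\tau\sqrt N/j\},$$
with the plus sign if $\theta\le\frac12$ and the minus sign otherwise. Then $\Phi_J-\sum_j\nu_j$ is a difference of two probabilities. By (29),
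$$2\|\Phi\|_1\ge\Big\|\sum_{j=1}^J\nu_j\Big\|_1-2.\tag{32}$$

We first bound each $\nu_j$ from below. Write $\nu_j=\pm(\mu_k-\mu_{k+t})$ with $k\le jr$, and let $m:=\lceil1/w_j\rceil\le2/w_j$. Then $mt\ge k/\sqrt N$, so $mt/(k+mt)\ge1/(2\sqrt N)$. Convolution with a probability is a contraction of $\ell^1$. Hence (15) and (19) give
$$m\|\nu_j\|_1\ge\|\mu_k-\mu_{k+mt}\|_1\ge2c_0,\qquad c_0:=1-e^{-1/240}.$$
Thus $\|\nu_j\|_1\ge c_0w_j$.

Next we bound the overlaps. Write $|\nu_j|=\zeta_j\chi_j$, where
$$\zeta_j:=|\sqrt{\mu_{jr}}-\sqrt{\mu_{jr\pm t}}|,\qquad\chi_j:=\sqrt{\mu_{jr}}+\sqrt{\mu_{jr\pm t}}.$$
By (18), $\|\zeta_j\|_{\ell^2}\le Cw_j$. For $i<j$, the indices of $\mu$ in $\nu_i$ and in $\nu_j$ differ by at least $(j-i)r/2$, and none exceeds $2Jr$. So (19) gives $\sum\chi_i\chi_j\le4\exp(-(j-i)^2/(960\delta^2))$. Since $\min(|\nu_i|,|\nu_j|)\le(\zeta_i+\zeta_j)\sqrt{\chi_i\chi_j}$, the Cauchy–Schwarz inequality yields
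$$\|\min(|\nu_i|,|\nu_j|)\|_1\le C(w_i+w_j)\,e^{-(j-i)^2/(1920\delta^2)}.$$
By (23), for a small enough absolute $\delta$,
$$\Big\|\sum_j\nu_j\Big\|_1\ge\Big(c_0-C\sum_{d\ge1}e^{-d^2/(1920\delta^2)}\Big)\sum_jw_j\ge\frac{c_0}2\sum_jw_j .$$
Finally, by monotonicity and (22),
$$1+\sum_{j=1}^Jw_j\ge\delta\int_0^{\sqrt N}\min\Big\{1,\frac{\tau\sqrt N}x\Big\}dx=\delta\sqrt N\,\tau\Big(1+\log\frac1\tau\Big)\ge\delta\sqrt NH(\theta).$$
Together with (32) and $\|\Phi\|_1\ge1$, this completes the proof. $\square$

The case $s=1$ complements (1).

**Corollary 3.2.** *In the setting of Theorem 3.1(i), for $r\ge2$,*
$$\Big(2+C\sqrt N\,\frac{\log r}r\Big)^{-1}\|A_nf-f\|_\infty\le\|A_n^rf-f\|_\infty\le r\,\|A_nf-f\|_\infty.\tag{33}$$
*In particular, if $\|A_n^{r_n}f-f\|_\infty=O(\varepsilon_n)$ for some depths $r_n\ge1$, then $\|A_nf-f\|_\infty=O(\varepsilon_n)$. The same holds with $o$ in place of $O$.*

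We turn to the exact constant. Let $\vartheta_v(x):=\sum_{j\in\mathbb Z}\gamma_v(x-j)$ and
$$\kappa(\theta):=\frac1{\sqrt2}\int_0^\infty\!\!\int_0^1|\vartheta_v(x)-\vartheta_v(x-\theta)|\,dx\,dv.\tag{34}$$

**Theorem 3.3.** *Let $h_1,h_2,\dots$ be taken from a finite family of general sigmoids satisfying (20). For each $N$ use $h_1,\dots,h_N$ and any box of $\mathbb R^N$. Fix $1\le s<r$. Then*

*(i)*
$$\lim_{N\to\infty}\liminf_{n\to\infty}\frac{K_{n,N}(s,r)}{\sqrt N}=\lim_{N\to\infty}\limsup_{n\to\infty}\frac{K_{n,N}(s,r)}{\sqrt N}=\kappa\Big(\frac sr\Big);\tag{35}$$

*(ii) with Catalan's constant $\mathbf G=\sum_{j\ge0}(-1)^j(2j+1)^{-2}$,*
$$\kappa\big(\tfrac12\big)=\frac{2\mathbf G}{\pi^{3/2}}\approx0.329.\tag{36}$$

*Proof.* (i) Let $\Lambda:=\sqrt{N/2}$, and fix $\varepsilon\in(0,1)$ and $L\in\mathbb N$. Put
$$\Pi(z):=B(z)\sum_{j=0}^{L-1}z^{jr}=\sum_{m=0}^{Lr}\pi_mz^m,\qquad F_L(v):=\Big\|\sum_m\pi_m\gamma_v\big(\cdot-\tfrac mr\big)\Big\|_{L^1(\mathbb R)}.$$
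The function $F_L$ is continuous on $(0,\infty)$. It is nonincreasing, because increasing $v$ amounts to a further convolution with a normal density.

*One block.* We claim that if $N\to\infty$ and $j/\Lambda\to v\in(0,\infty)$, then
$$\Big\|\sum_{i=j}^{j+L-1}\omega_i\Big\|_1\to F_L(v),\qquad\limsup_N\,\limsup_n\|A_n^{jr}\Pi(A_n)\|\le F_L(v).\tag{37}$$
For the first assertion take $k=jr$, so that $N/k^2\to2/(rv)^2$. The sum in question is $\sum_m\pi_m\mu_{k+m}$. By Lemma 2.8, the Hellinger transform of $(\mu_{k+m})_{m\le Lr}$ tends to $\exp(-\operatorname{Var}\beta/(2r^2v^2))$. This is the transform of $(\gamma_v(\cdot-m/r))_{m\le Lr}$, so Theorem 2.2 applies.

For the second assertion take $k=jr-1$. Let $n=n(N)$ be arbitrary subject to $M_i\ge k^2$ for all $i$. By (7), the norm is at most $\|\sum_m\pi_m\mathbf P_n^{k+m}(x,\cdot)\|_1$ for some $x\in X_n$. Along a subsequence, the mean of the numbers $\iota_k$ of the $N$ coordinates tends to some $\bar\iota\in[0,\frac12]$. By Lemma 2.8, the Hellinger transform of these rows tends to $\exp(-\bar\iota\operatorname{Var}\beta/(r^2v^2))$.

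If $\bar\iota>0$, Theorem 2.2 gives the limit $F_L(v/\sqrt{2\bar\iota})\le F_L(v)$. If $\bar\iota=0$, the limiting family consists of identical measures, and the limit is $|\Pi(1)|=0$. This proves (37). By compactness, (37) holds uniformly for $j/\Lambda\in[\varepsilon,1/\varepsilon]$.

*Summing the blocks.* Cut the integers of $[\varepsilon\Lambda,\Lambda/\varepsilon]$ into consecutive blocks of length $L$, leaving fewer than $L$ over. By (27), the terms of $S_n$ or $\Phi$ outside these blocks have total norm at most $C(\varepsilon\Lambda+L)$. From (28), (37) and Riemann sums we get
$$\limsup_N\,\limsup_n\frac{K_{n,N}(s,r)}\Lambda\le\frac1L\int_\varepsilon^{1/\varepsilon}F_L(v)\,dv+C\varepsilon.\tag{38}$$

For the lower bound let $N\ge2$ and $i<j\le\Lambda/\varepsilon$. The minimum of two nonnegative numbers is subadditive in each of them. So (15) and (19) give
$$\|\min(|\omega_i|,|\omega_j|)\|_1\le9\exp\big(-\varepsilon^2(j-i-1)^2/120\big).$$
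There are $O_\varepsilon(\Lambda/L)$ boundaries between blocks, and each separates at most $d$ pairs with $j-i=d$. Apply (23) to the block sums of the $\omega_j$. The total overlap is $O_\varepsilon(\Lambda/L)$. By (31) and (37),
$$\liminf_N\,\liminf_n\frac{K_{n,N}(s,r)}\Lambda\ge\frac1L\int_\varepsilon^{1/\varepsilon}F_L(v)\,dv-C\varepsilon-\frac{C_\varepsilon}L.\tag{39}$$

For $g\in L^1(\mathbb R)$ we have, as $L\to\infty$,
$$\frac1L\Big\|\sum_{j=0}^{L-1}g(\cdot-j)\Big\|_{L^1(\mathbb R)}\to\int_0^1\Big|\sum_{j\in\mathbb Z}g(x-j)\Big|\,dx .$$
This is clear for compactly supported $g$, and follows in general by density. Take $g=(1-\theta)\gamma_v+\theta\gamma_v(\cdot-1)-\gamma_v(\cdot-\theta)$. Then $F_L(v)/L$, which is at most $2$, tends to the inner integral in (34). Letting $L\to\infty$ and then $\varepsilon\to0$ in (38) and (39) proves (35).

(ii) By Poisson summation,
$$\vartheta_v(x)-\vartheta_v\big(x-\tfrac12\big)=4\sum_{m\ge1\text{ odd}}e^{-2\pi^2m^2v^2}\cos2\pi mx .$$
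By Jacobi's triple product, $\vartheta_v(x)$ is an increasing function of $\cos2\pi x$. So this difference has the sign of $\cos2\pi x$, and the inner integral in (34) equals
$$\frac8\pi\sum_{m\ge1\text{ odd}}\frac{(-1)^{(m-1)/2}}m\,e^{-2\pi^2m^2v^2}.$$
Since $\int_0^\infty e^{-2\pi^2m^2v^2}dv=1/(2\sqrt{2\pi}\,m)$, termwise integration is justified and gives (36). $\square$

## 4. CONCLUSION

For the normalized operators on a box with arbitrary general multiple sigmoids, the largest gain of $r$ layers over $s$ layers is, for large $n$, of exact order $1+\sqrt N\,H(s/r)$. The upper bound holds for every $n$. So iteration never improves the rate of convergence in a fixed dimension, and bounds on the uniform error of any iterate transfer back to $A_n$.

For sigmoids from a finite family of finite variance, the leading constant in high dimension depends only on $s/r$. We have not determined this constant when the variance is infinite, as it is for the arctangent, nor how large $n$ must be for the lower bound to hold.
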